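# Sample size thresholds for discovering model structure in dense partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many observations are needed to tell the linear from the nonlinear variables in a partially linear model (PLM) when all $p$ variables are informative and $p$ is large. For independent covariates and a bounded nonlinear part depending on a fixed number of them, we find the threshold with its exact constant. No additivity, smoothness or sparsity of the linear coefficient $\boldsymbol\beta$ is assumed. As $\|\boldsymbol\beta\|\to\infty$, the threshold $n^*$ satisfies $1/n^*\sim1/p+1/n_0$, where $n_0=2\|\boldsymbol\beta\|^2\log p/\gamma$ and $\gamma$ is an explicit measure of nonlinearity. The structure can therefore be discovered when the regression function cannot be estimated consistently. For unrestricted $\boldsymbol\beta$, the threshold is $p+(C^*+o(1))\log p$, and $C^*$ is strictly smaller than the constant needed when $\boldsymbol\beta$ is known. Both thresholds are attained without knowledge of $\|\boldsymbol\beta\|$ or of the noise level.

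**Keywords** Dense nuisance parameter · Minimum-norm interpolation · Partially linear models · Sharp threshold · Structure selection

## 1 Introduction

A PLM (Engle et al. 1986) lets a few variables act nonlinearly and keeps a linear form for the rest. Deciding from data which variables belong to which part is the structure selection problem.

We consider the model
$$y=\mathbf x^{\mathrm T}\boldsymbol\beta+h(\mathbf x_{\mathcal N^*})+\epsilon,\qquad \mathbf x\in\mathbb R^p,\tag{1}$$
where the set $\mathcal N^*$ of nonlinear variables is unknown. Zhang et al. (2011) and Huang et al. (2012) select $\mathcal N^*$ by penalized splines. Lian et al. (2015) and Li et al. (2019) allow large $p$ in sparse additive models. He and Wang (2020) remove additivity by learning the Hessian of the regression function. They take every variable to be informative and prove selection consistency for fixed $p$. For large $p$ they suggest first screening out the noise variables, as in He et al. (2021). If every variable is informative, however, there is nothing to screen out. It is then unclear whether the structure can be found with fewer than $p$ observations, or how many more than $p$ may be needed.

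In this paper we answer this question for independent covariates. When $n<p$, we select the variables whose nonlinear terms most reduce the norm of the linear coefficient needed to interpolate the data. When $n>p$, we use the residual sum of squares instead. We prove that these procedures succeed above explicit thresholds, and that every procedure fails with probability tending to one below them.

Two lines of work are closest to ours. The first concerns sparse models. Jin et al. (2011) and Scarlett and Cevher (2017) find sharp support recovery thresholds, and Comminges and Dalalyan (2012) give tight conditions in nonparametric regression. Our $C^*$ has the form of the constant of Jin et al. for linear regression with Gaussian design. None of these models contains a dense nuisance parameter.

The second line handles a dense nuisance parameter. Gao and Wang (2022) project it out to test for sparse differences between two linear regressions. Chernozhukov et al. (2017) and Scheidegger et al. (2023) shrink it and bound the estimation error in linear and additive models. The weight $(\mathbf X\mathbf X^{\mathrm T})^{-1}$ is used for screening by Wang and Leng (2016). Our effective sample size is a limiting case of the formula of Tse and Hanly (1999) for one linear signal among many interfering ones. To our knowledge, no sharp threshold for selecting nonlinear variables beside a dense linear part was available, even for additive $h$.

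Section 2 describes the method and Sect. 3 states the thresholds. Section 4 evaluates them in two examples, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preambles

We observe $n$ independent copies of $(\mathbf x,y)$, collected in an $n\times p$ matrix $\mathbf X$ and a vector $\mathbf y$. The response is centered, and the coordinates $x^1,\dots,x^p$ are independent with a known standardized law $\nu$. After moving the linear trend of $h$ into $\boldsymbol\beta$, we may suppose that $h$ is orthogonal to all affine functions. For smooth $h$ on a box, $\mathcal N^*$ is the set of nonzero rows of the Hessian, as in He and Wang (2020).

Let $d=|\mathcal N^*|$. For $T\subseteq\mathcal N^*$, let
$$\Delta(T)=E\{h-E(h\mid\mathbf x_T)\}^2$$
be the error incurred by declaring all variables outside $T$ linear. Define
$$\gamma=\min_{T\subsetneq\mathcal N^*}\frac{\Delta(T)}{d-|T|},\qquad C^*=\max_{T\subsetneq\mathcal N^*}\frac{2(d-|T|)}{\log\{1+\Delta(T)/\sigma^2\}},$$
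where $\sigma^2=\operatorname{Var}(\epsilon)$.

### 2.2 Proposed formulation

Let $\phi_0=1,\ \phi_1(t)=t,\ \phi_2,\dots$ be the orthonormal polynomials of $\nu$, and fix a degree $k\ge2$. For $T\subseteq\{1,\dots,p\}$, let $\mathcal F_T$ be the space with orthonormal basis
$$\prod_{l\in T}\phi_{\alpha_l}(x^l),\qquad 2\le\sum_{l\in T}\alpha_l\le k.$$
We identify a function with the vector of its $n$ sample values. For $n<p$, set
$$R(T)=\min\{\|\mathbf c\|^2:\ \mathbf y=\mathbf X\mathbf c+g,\ g\in\mathcal F_T\}=\min_{g\in\mathcal F_T}(\mathbf y-g)^{\mathrm T}(\mathbf X\mathbf X^{\mathrm T})^{-1}(\mathbf y-g).$$
For $n>p$, set
$$R(T)=\min_{\mathbf c\in\mathbb R^p,\ g\in\mathcal F_T}\|\mathbf y-\mathbf X\mathbf c-g\|^2.$$
Given an upper bound $D$ on $d$ and a constant $\delta>0$, the selected set is
$$\widehat{\mathcal N}=\operatorname*{argmin}_{|T|\le D}\ \{a_n\log R(T)+\lambda_n|T|\}.\tag{2}$$
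For $n<p$ we take $a_n=n$ and $\lambda_n=(2+\delta)\log p$. For $n>p$ we take $a_n=n-p$ and $\lambda_n=(2+\delta)\log p+\sqrt{n-p}$. The penalty follows the extended BIC of Chen and Chen (2008). We write $\widehat h$ for the minimizing $g$ at $T=\widehat{\mathcal N}$.

### 2.3 Computing algorithm

First compute $(\mathbf X\mathbf X^{\mathrm T})^{-1/2}$ if $n<p$, or the projection onto the orthogonal complement of the columns of $\mathbf X$ if $n>p$. After multiplication by this matrix, each $R(T)$ is the value of a least squares problem with a bounded number of regressors. Enumerating the sets in (2) then takes $O(n^2p^D)$ operations.

## 3 Asymptotic theory

Limits are taken as $p\to\infty$ with $\nu,\sigma,h$ and $D$ fixed. The sample size, the vector $\boldsymbol\beta$ and the positions of the nonlinear variables may change with $p$.

**Assumption 1** The coordinates of $\mathbf x$ are independent with law $\nu$, which has a density, bounded support, mean 0 and variance 1. The error is independent of $\mathbf x$ and is $N(0,\sigma^2)$ with $\sigma>0$.

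**Assumption 2** The function $h$ is bounded, measurable and orthogonal to affine functions. Moreover $1\le d\le D$, and $\Delta(T)>0$ for all $T\subsetneq\mathcal N^*$.

**Assumption 3** We have $n<p$, $\|\boldsymbol\beta\|_\infty/\|\boldsymbol\beta\|\to0$ and $\|\boldsymbol\beta\|(1-n/p)\to\infty$.

The last part of Assumption 2 says only that $h$ depends on each of its arguments. Assumption 3 says that the linear part is large, that no single variable dominates it, and that $n$ is not too close to $p$. For $n<p$ and $B>0$, define the effective sample size
$$n_e(B)=\frac{n}{B^2(1-n/p)}.$$

**Theorem 1** *Suppose Assumptions 1–3 hold and $\liminf n_e(\|\boldsymbol\beta\|)/\log p>2/\gamma$. Then, for all sufficiently small $\delta$ and sufficiently large $k$, $P(\widehat{\mathcal N}=\mathcal N^*)\to1$. Moreover, the $L^2$ distance between $\widehat h$ and the projection of $h$ on $\mathcal F_{\mathcal N^*}$ tends to zero in probability.*

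**Theorem 2** *Suppose Assumptions 1 and 2 hold and $\liminf(n-p)/\log p>C^*$. Then the conclusions of Theorem 1 hold uniformly over $\boldsymbol\beta\in\mathbb R^p$.*

By the second conclusion, thresholding the coefficients of $\widehat h$ at a small fixed level also identifies which variables interact. The next theorem shows that neither constant can be improved. Let $I_T$ be the mutual information between $h+\epsilon$ and $\mathbf x_{\mathcal N^*\setminus T}$ given $\mathbf x_T$, and put $C_0=\max_{T\subsetneq\mathcal N^*}(d-|T|)/I_T$.

**Theorem 3** *Suppose Assumptions 1 and 2 hold. Place the $d$ arguments of $h$ at uniformly random distinct positions, and independently draw $\boldsymbol\beta\sim N(0,B^2\mathbf I/p)$. Every procedure, even one that knows $h$, $\sigma$ and $B$, selects $\mathcal N^*$ with probability tending to zero in each of the following cases:*

1. *$\min(n,p-n)/\log p\to\infty$ and $\limsup n_e(B)/\log p<2/\gamma$;*
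2. *$B\log p/p\to\infty$ and $\limsup(n-p)/\log p<C^*$;*
3. *$\boldsymbol\beta$ is revealed to the procedure and $\limsup n/\log p<C_0$.*

*Furthermore, $C_0>C^*$.*

Case 3 is the standard bound for sparse models (Scarlett and Cevher 2017), included for comparison. Together with Theorem 2, it shows that $p$ arbitrary unknown coefficients cost fewer than $p$ additional observations. The reason is that each of the $n-p$ residual contrasts mixes many observations. This makes the nonlinear signal nearly Gaussian, and among signals of a given variance a Gaussian one is the most informative.

Let $n^*$ be the smallest sample size at which some procedure succeeds with probability at least $1/2$ in the setting of Theorem 3, with $\boldsymbol\beta$ unknown. The next result also holds with any other fixed level in $(0,1)$.

**Corollary 1** *Suppose $B\to\infty$, and let $n_0=2B^2\log p/\gamma$. Then*
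$$\frac1{n^*}\sim\frac1p+\frac1{n_0}.\tag{3}$$
*If $\sqrt{p/\log p}\ll B\ll p/\log p$, then $p-n^*\sim p^2/n_0$. If $B\gg p/\log p$, then $n^*-p\sim C^*\log p$.*

Here $p$ is the sample size at which the linear part can be eliminated, and $n_0$ corresponds to treating it as noise. When the two are equal, half as many observations suffice. When the coefficients have a fixed root mean square $b$, the threshold is
$$n^*=p-(1+o(1))\frac{\gamma p}{2b^2\log p}.$$
At this sample size no estimator of the regression function is consistent. Indeed, the component of $\boldsymbol\beta$ orthogonal to the rows of $\mathbf X$ is unobserved, and its squared norm is about $b^2(p-n)\to\infty$.

## 4 Numerical examples

We evaluate the constants for the two nonlinear parts used by He and Wang (2020), with independent $U(0,1)$ covariates and $\sigma=1$. The figures are values of the limiting formulas, not simulation results.

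**Example 1** For $\cos(2\pi x_1)+10x_2(1-x_2)$, the two nonlinear components have variances $1/2$ and $5/9$. Hence $\gamma=1/2$ and $C^*=4/\log(37/18)\approx5.55$. The weaker variable determines $\gamma$, whereas the two variables jointly determine $C^*$. With $p=10^4$ and a linear part of variance $B^2=300$, we get $n_0\approx11{,}050$, and (3) gives about $5{,}250$ observations.

**Example 2** For $10x_1x_2x_3+4x_4^2$, each two-way interaction has variance $25/144$, and the three-way interaction has variance $25/432$. The nonlinear component in $x_4$ has variance $4/45$. It determines both constants: $\gamma=4/45$ and $C^*=2/\log(49/45)\approx23.5$.

## 5 Summary

We have determined the sample size needed to discover the structure of a PLM with a large dense linear part. The first-order law (3) holds for every $B\to\infty$. When $n^*\sim p$, we have also found the leading term of $n^*-p$, except in the window $B\asymp p/\log p$, where it remains open. The results require independent covariates and a bounded number of nonlinear variables. We do not know whether the thresholds can be attained without enumerating subsets.

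## Appendix: technical proofs

Constants $c,C$ may depend on $\nu,h,\sigma,k$ and $D$. We write $m=|n-p|$ and $\langle\psi,\psi'\rangle=E\psi\psi'$. The matrices $\mathbf X_U$ and $\mathbf X_{-U}$ consist of the columns in and outside $U$. They have full rank almost surely.

A bound holds *with overwhelming probability* (w.o.p.) if, for every fixed $a$, it fails with probability $O(p^{-a})$, where implied constants may depend on $a$. Polynomially many such bounds hold simultaneously.

We use three published results.

**(F1)** (Hanson–Wright inequality; Rudelson and Vershynin 2013, with polarization.) Let $(\psi_i,\psi_i')$ be i.i.d. pairs of centered sub-Gaussian variables, independent of a symmetric matrix $A$. With probability at least $1-4e^{-t}$,
$$|\psi^{\mathrm T}A\psi'-\langle\psi,\psi'\rangle\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|t),$$
where $C$ depends only on the sub-Gaussian norms.

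**(F2)** (Rudelson and Vershynin 2009, Theorem 1.1.) Let $a\ge a'$. The smallest singular value of an $a\times a'$ matrix with i.i.d. entries of law $\nu$ is at least $c(a-a'+1)/\sqrt a$, except with probability at most $2^{-(a-a'+1)}+e^{-ca}$.

**(F3)** (Zaitsev 1987, with Strassen's coupling theorem.) Let $S$ be a sum of independent centered vectors in $\mathbb R^q$, each of norm at most $\kappa$. For each $t>0$, it can be coupled with a centered Gaussian vector $S'$ of the same covariance so that
$$P(\|S-S'\|>t)\le Cq^{5/2}\exp\{-ct/(q^{5/2}\kappa)\},$$
with absolute constants.

For a candidate set $T$, write $T_0=T\cap\mathcal N^*$ and $j=|T\setminus\mathcal N^*|$. There are $O(p^j)$ candidates with a given $j$. Let $\Phi_T$ be the matrix of sample values of the basis of $\mathcal F_T$, and let $h_T$ be the projection of $h$ on $\mathcal F_T$. By independence, $h_T=h_{T_0}$. Put
$$e_T=h-h_T+\epsilon,\qquad\omega_T^2=Ee_T^2.$$
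The coordinates $x^l$, the basis functions of $\mathcal F_T$ and $e_T/\omega_T$ are centered and orthonormal. Polynomials are dense in $L^2(\nu^{\otimes d})$, so for $T\subseteq\mathcal N^*$ we have $\omega_T^2\to\sigma^2+\Delta(T)$ as $k\to\infty$.

The set $\mathcal N^*$ is the unique minimizer in (2) as soon as
$$a_n\log\{R(T_0)/R(T)\}<j\lambda_n\quad\text{whenever }j\ge1,\tag{4}$$
$$a_n\log\{R(T)/R(\mathcal N^*)\}>(d-|T|)\lambda_n\quad\text{whenever }T\subsetneq\mathcal N^*.\tag{5}$$

We also need an elementary identity. Let $Q_i$ project onto the orthogonal complement of vectors $\xi_1,\dots,\xi_i$, and let $u_i=Q_iw/\|Q_iw\|$ for a fixed $w\neq0$. A Gram–Schmidt step gives
$$\|Q_iw\|^2=\|Q_{i-1}w\|^2(1-\theta_i),\qquad\theta_i=\frac{(\xi_i^{\mathrm T}u_{i-1})^2}{\xi_i^{\mathrm T}Q_{i-1}\xi_i}.\tag{6}$$
Below, the $\xi_i$ are independent with densities and fewer than the dimension, so $Q_iw\ne0$ almost surely.

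For $n<p$, set
$$\tau=n/m,\qquad r=nm/p,\qquad\eta=\sqrt{\log p/r},\qquad W_U=(\mathbf X_{-U}\mathbf X_{-U}^{\mathrm T})^{-1},\qquad W=W_\varnothing.$$
Note that $\min(n,m)/2\le r\le\min(n,m)$.

**Lemma 1** *Suppose $n<p$ and $\eta\to0$. Let $|U|\le2D$, and let $\psi,\psi'$ be centered functions of $(\mathbf x_U,\epsilon)$ with bounded sub-Gaussian norms. Then w.o.p.*
$$\|W_U\|\le C\tau/r,\qquad\psi^{\mathrm T}W_U\psi'=\tau\{\langle\psi,\psi'\rangle+O(\eta)\}.$$

*Proof* Since $\tau/r=p/m^2$ and $m/\log p\to\infty$, the first bound follows from (F2). The matrix $W_U-W$ is positive semidefinite, with rank at most $|U|$ and norm at most $\|W_U\|$. Thus $\operatorname{tr}W_U=\operatorname{tr}W+O(\tau/r)$. By (F1) and $\|W_U\|_F^2\le\|W_U\|\operatorname{tr}W_U$,
$$\psi^{\mathrm T}W_U\psi'=\langle\psi,\psi'\rangle\operatorname{tr}W+O\{\eta(\tau+\operatorname{tr}W)\}.\tag{7}$$

Let $q_l=\mathbf X_l^{\mathrm T}W_{\{l\}}\mathbf X_l$. The Sherman–Morrison formula gives
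$$\sum_{l=1}^p\frac{q_l}{1+q_l}=\operatorname{tr}(\mathbf X^{\mathrm T}W\mathbf X)=n.$$
As $\tau/(1+\tau)=n/p$, we have $\min_lq_l\le\tau\le\max_lq_l$. Applying (7) to every $q_l$ shows that $\operatorname{tr}W=\tau\{1+O(\eta)\}$. Substituting this into (7) completes the proof. □

**Lemma 2** *Suppose $n<p$, $\eta\to0$ and $\boldsymbol\beta\ne0$. Put $b^2=\|\boldsymbol\beta\|^2/p$, $s^2=b^2\tau$, $v=W\mathbf X\boldsymbol\beta$ and $R_0=\boldsymbol\beta^{\mathrm T}\mathbf X^{\mathrm T}v$. Then*
$$R_0=b^2n\{1+o_P(1)\},\qquad\|v\|^2=s^2\{1+o_P(1)\},\qquad\sum_iv_i^4=O_P(s^4/n).$$

*Proof* Apply (6) to the rows $\mathbf x_i$ with $w=\boldsymbol\beta$. Let $p_i=p-i+1$ and $\zeta_i=(\mathbf x_i^{\mathrm T}u_{i-1})^2$. Given the earlier rows, $\zeta_i$ has mean 1 and bounded variance. W.o.p., $\zeta_i=O(\log p)$ by Hoeffding's inequality, and $\mathbf x_i^{\mathrm T}Q_{i-1}\mathbf x_i=p_i+O(\sqrt{p_i\log p})$ by (F1). Hence
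$$-\log\frac{\|Q_n\boldsymbol\beta\|^2}{\|\boldsymbol\beta\|^2}=\sum_{i=1}^n\frac{\zeta_i}{p_i}\Big\{1+O\Big(\sqrt{\log p/p_i}\Big)\Big\}=\log\frac pm+o_P(n/p).$$
In the last step, the martingale $\sum(\zeta_i-1)/p_i$ has variance at most $C\sum p_i^{-2}\le C(n/p)^2/r$. The remainder is controlled by $\sum p_i^{-3/2}\le2m^{-1/2}n/p$, and $\sum p_i^{-1}=\log(p/m)+O\{n/(pm)\}$. Therefore $\|Q_n\boldsymbol\beta\|^2=b^2m\{1+o_P(n/p)\}$. The first claim follows from $R_0=\|\boldsymbol\beta\|^2-\|Q_n\boldsymbol\beta\|^2$.

Let $Q^{(i)}$ project onto the orthogonal complement of all rows except the $i$th. Let $u^{(i)}$ be the unit vector along $Q^{(i)}\boldsymbol\beta$, and put $z_i=\mathbf x_i^{\mathrm T}u^{(i)}$. Multiplying $\mathbf X^{\mathrm T}v=(\mathbf I-Q_n)\boldsymbol\beta$ by $\mathbf x_i^{\mathrm T}Q^{(i)}$ gives
$$v_i=\frac{z_i\|Q^{(i)}\boldsymbol\beta\|}{\mathbf x_i^{\mathrm T}Q^{(i)}\mathbf x_i}.$$
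W.o.p. the denominator is $m\{1+o(1)\}$ and $z_i^2=O(\log p)$. By (6), $\|Q^{(i)}\boldsymbol\beta\|=\|Q_n\boldsymbol\beta\|\{1+o(1)\}$ on the same event. So $v_i=\{1+o_P(1)\}z_is/\sqrt n$ uniformly in $i$. Since $Ez_i^4\le C$, the third claim follows.

For the second claim, define $u$ like $u^{(1)}$ but omit both rows 1 and 2. By (6), $u^{\mathrm T}u^{(1)}\to1$ in probability. Both vectors are independent of $\mathbf x_1$, so $z_1-\mathbf x_1^{\mathrm T}u\to0$ in $L^4$, and likewise for $z_2$. Thus $Ez_1^2z_2^2\to1$. The $z_i$ are exchangeable with $Ez_i^2=1$, so $n^{-1}\sum z_i^2\to1$ in $L^2$. □

**Proof of Theorem 1** Use the notation of Lemma 2, and write $n_e=n_e(\|\boldsymbol\beta\|)=\tau/b^2$. Assumption 3 gives $n_e/r=\{p/(m\|\boldsymbol\beta\|)\}^2\to0$. Since $\log p=O(n_e)$, it follows that
$$\eta\to0,\qquad\tau\eta=o(s\sqrt{\log p}),\qquad s\sqrt{\log p}=O(\tau),\qquad\tau=o(b^2n).\tag{8}$$

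*Step 1: removing the candidate columns.* For a candidate $T$, put $U=T\cup\mathcal N^*$ and
$$M=\mathbf I+\mathbf X_U^{\mathrm T}W_U\mathbf X_U,\qquad v_U=W_U\mathbf X_{-U}\boldsymbol\beta_{-U}.$$
The Woodbury formula gives
$$W=W_U-W_U\mathbf X_UM^{-1}\mathbf X_U^{\mathrm T}W_U,\qquad v-v_U=W_U\mathbf X_UM^{-1}(\boldsymbol\beta_U-\mathbf X_U^{\mathrm T}v_U).$$
Let $\psi,\psi'$ range over $e_T$ and the basis of $\mathcal F_T$. By Lemma 1, w.o.p.
$$\|M^{-1}\|\le\frac C{1+\tau},\qquad\|W_U\mathbf X_U\|\le\frac{C\tau}{\sqrt r},\qquad\|\psi^{\mathrm T}W_U\mathbf X_U\|\le C\tau\eta.$$
Consequently,
$$\psi^{\mathrm T}W\psi'=\tau\{\langle\psi,\psi'\rangle+O(\eta)\}.\tag{9}$$

As $v_U$ is independent of $\mathbf X_U$, Hoeffding's inequality gives $\|\mathbf X_U^{\mathrm T}v_U\|\le C\|v_U\|\sqrt{\log p}$ w.o.p. Also $\tau\|\boldsymbol\beta\|/\{(1+\tau)\sqrt r\}=s$. Hence both $\|v-v_U\|$ and $|\psi^{\mathrm T}(v-v_U)|/\sqrt{\log p}$ are at most
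$$C\{s\|\boldsymbol\beta\|_\infty/\|\boldsymbol\beta\|+\eta\|v_U\|\}.$$
By Lemma 2 and Assumption 3, uniformly in $T$,
$$\|v-v_U\|=o_P(s),\qquad\psi^{\mathrm T}(v-v_U)=o_P(s\sqrt{\log p}).\tag{10}$$

*Step 2: tails of the scores.* Let $t_0=s(n\log p)^{-1/4}$, and let $v_U'$ keep only the coordinates of $v_U$ that exceed $2t_0$ in absolute value. Considering separately the indices with $|v_i|\le t_0$ and $|v_i|>t_0$, we get
$$\|v_U'\|\le2\|v_U-v\|+\Big(\sum_iv_i^4\Big)^{1/2}\Big/t_0=o_P(s),$$
uniformly in $U$. So there is a deterministic $\varepsilon_p\to0$ such that the events
$$G_U=\{\|v_U\|\le(1+\varepsilon_p)s,\ \|v_U'\|\le\varepsilon_ps\}$$
hold simultaneously with probability tending to one. Each $G_U$ depends only on $\mathbf X_{-U}$.

Let $\psi\in\mathcal F_T$ have unit norm. It is centered and bounded, so $\log Ee^{t\psi}$ is at most $Ct^2$ for all $t$, and equals $\{1+o(1)\}t^2/2$ as $t\to0$. Fix $a>0$ and take $t=\sqrt{a\log p}/s$, so that $tt_0\to0$. On $G_U$,
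$$\log E(e^{t\psi^{\mathrm T}v_U}\mid\mathbf X_{-U})\le\{1+o(1)\}t^2\|v_U\|^2/2+Ct^2\|v_U'\|^2\le\{a/2+o(1)\}\log p.$$
Therefore $P(G_U,\ \psi^{\mathrm T}v_U>s\sqrt{a\log p})\le p^{-a/2+o(1)}$.

Take $a=(2+\delta/4)j$, and apply a union bound over $T$ and over a sufficiently fine finite net of the unit sphere of $\mathcal F_T$. Together with (10), this shows that with probability tending to one,
$$\|\Phi_T^{\mathrm T}v\|^2\le(2+\delta/3)js^2\log p\quad\text{for all }T\text{ with }j\ge1.\tag{11}$$
For $T\subseteq\mathcal N^*$, Chebyshev's inequality given $\mathbf X_{-\mathcal N^*}$ and (10) show that $\Phi_T^{\mathrm T}v$ and $e_T^{\mathrm T}v$ are $o_P(s\sqrt{\log p})=o_P(\tau)$.

*Step 3: comparing the criteria.* Let $w=\mathbf y-h_T=\mathbf X\boldsymbol\beta+e_T$. Then
$$R(T)=w^{\mathrm T}Ww-(\Phi_T^{\mathrm T}Ww)^{\mathrm T}(\Phi_T^{\mathrm T}W\Phi_T)^{-1}\Phi_T^{\mathrm T}Ww.$$
By (8) and (9), $\Phi_T^{\mathrm T}Ww=\Phi_T^{\mathrm T}v+o(s\sqrt{\log p})$ and $\Phi_T^{\mathrm T}W\Phi_T=\tau\{\mathbf I+o(1)\}$. Since $R(T_0)\le w^{\mathrm T}Ww$, (11) gives, with probability tending to one,
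$$0\le R(T_0)-R(T)\le(2+\delta/2)jb^2\log p\quad\text{whenever }j\ge1.$$
For $T\subseteq\mathcal N^*$, the same expansion gives $R(T)=R_0+\tau\{\omega_T^2+o_P(1)\}$.

Thus $R(T)=b^2n\{1+o_P(1)\}$ uniformly in $T$, and
$$n\log\{R(T)/R(T')\}=\{1+o_P(1)\}\{R(T)-R(T')\}/b^2.$$
This proves (4). The left side of (5) equals $n_e\{\omega_T^2-\omega_{\mathcal N^*}^2+o_P(1)\}$. As $k\to\infty$, $\omega_T^2-\omega_{\mathcal N^*}^2\to\Delta(T)\ge\gamma(d-|T|)$, so (5) holds for small $\delta$ and large $k$. Finally, at $T=\mathcal N^*$ the coefficient vector of $\widehat h-h_T$ is $(\Phi_T^{\mathrm T}W\Phi_T)^{-1}\Phi_T^{\mathrm T}Ww=o_P(1)$. □

For $n>p$, let $P_U$ project onto the orthogonal complement of the columns of $\mathbf X_{-U}$. Its rank is $m+|U|$. The next lemma says that its range is spread over the observations. For rank one, much sharper bounds are given by Nguyen and Vu (2018).

**Lemma 3** *Suppose $n>p$, $m\to\infty$ and $m\le\log^3p$. There is $c_0>0$, depending only on $\nu$, such that $\max_i(P_U)_{ii}\le p^{-c_0}$ w.o.p. for $|U|\le2D$.*

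*Proof* Apply (6) to the columns $\xi_l$ of $\mathbf X_{-U}$, with $w$ the $i$th coordinate vector. Put $n_l=n-l+1$ and condition on the columns before $\xi_l$. The numerator of $\theta_l$ has mean 1 and bounded second moment, and the denominator has mean $n_l$. The Paley–Zygmund and Markov inequalities therefore show that $\theta_l\ge c/n_l$ with conditional probability at least $c$.

Hence, for any fixed integer $q\le m$, the conditional mean of $(1-\theta_l)^q$ is at most $1-c_1q/n_l$, where $c_1$ depends only on $\nu$. For large $p$,
$$E(P_U)_{ii}^q\le\{(m+|U|+1)/n\}^{c_1q}\le p^{-c_1q/2}.$$
Since $q$ is arbitrary, Markov's inequality proves the lemma with $c_0=c_1/4$. □

**Proof of Theorem 2** Neither $R(T)$ nor $\widehat h$ depends on $\boldsymbol\beta$. For a candidate $T$, put $U=T\cup\mathcal N^*$. Write $P_U=A^{\mathrm T}A$, where $A$ has orthonormal rows and depends only on $\mathbf X_{-U}$, and set
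$$Z=A[\mathbf X_U,\ \Phi_T,\ e_T/\omega_T].$$
Then $R(T)/\omega_T^2$ is the squared distance of the last column of $Z$ from the span of the others. The same is true of $R(T_0)/\omega_T^2$ after deleting the columns of $\Phi_T$ that are not in $\Phi_{T_0}$.

By (F1), for each $T$,
$$Z^{\mathrm T}Z/m=\mathbf I+O_P(m^{-1/2}).\tag{12}$$
So $R(T)/m\to\omega_T^2$ in probability for $T\subseteq\mathcal N^*$, and the coefficients of $\widehat h-h_T$ at $T=\mathcal N^*$ tend to zero. As $k\to\infty$, $\log(\omega_T^2/\omega_{\mathcal N^*}^2)\to\log\{1+\Delta(T)/\sigma^2\}$. Since $\sqrt m=o(m)$, the definition of $C^*$ gives (5) for small $\delta$ and large $k$. It remains to prove (4).

*Case $m>\log^3p$.* By (F1), $Z^{\mathrm T}Z/m=\mathbf I+O(\sqrt{\log p/m})$ w.o.p. Taking Schur complements, $R(T_0)/R(T)=1+O(\log p/m)$. The left side of (4) is therefore $O(\log p)=o(\sqrt m)$, as required.

*Case $m\le\log^3p$.* Condition on $\mathbf X_{-U}$ in the event of Lemma 3. The entries of $Z$ are uncorrelated with unit variance. Apart from the independent Gaussian term $A\epsilon/\omega_T$, the matrix $Z$ is a sum of $n$ independent centered matrices of norm $O(p^{-c_0/2})$, in dimension $O(\log^3p)$. By (F3), it can be coupled with a standard Gaussian matrix $Z'$ so that $\|Z-Z'\|\le p^{-c_0/4}$ w.o.p.

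The matrix $Z'$ has a bounded number of columns. The distance of each from the span of the others is a chi variable with $q=m-O(1)$ degrees of freedom, which is below $t$ with probability at most $t^q$. Since $m\to\infty$, the smallest singular value of $Z'$ exceeds $p^{-c_0/8}$ w.o.p. Hence $\|Zz\|/\|Z'z\|=1+O(p^{-c_0/8})$ for all $z\ne0$. Replacing $Z$ by $Z'$ thus changes the left side of (4) by $o(1)$.

For $Z'$, the ratio $\rho=R(T)/R(T_0)$ has the beta distribution with parameters $(m-K)/2$ and $(K-K_0)/2$, where $K=\dim\mathcal F_T$ and $K_0=\dim\mathcal F_{T_0}$. For fixed $0<\theta<1/2$, the formula for beta moments gives
$$E\rho^{-\theta m}\to(1-2\theta)^{-(K-K_0)/2}.$$
Choose $\theta$ with $\theta(2+\delta)>1$. By Markov's inequality, (4) fails for $T$ with probability $O(p^{-\theta(2+\delta)j})=o(p^{-j})$. A union bound completes the proof. □

**Proof of Theorem 3** We use the change of measure argument of Verdú and Han (1994). Reveal the positions of a proper subset $T$ of the arguments of $h$, and let $\ell=d-|T|$. The remaining positions form a tuple $J$ that is uniform over $\{1+o(1)\}p^\ell$ values.

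Let $f_J$ be the density of $\mathbf y$ given $\mathbf X$ and $J$. Let $f$ be any conditional density not depending on $J$, and put $\Lambda=\log(f_J/f)(\mathbf y)$. Any decision is correct for at most $\ell!$ tuples. Bounding $f_J$ by $e^tf$ on $\{\Lambda\le t\}$ gives
$$P(\text{success})\le P(\Lambda>t)+\{1+o(1)\}\ell!\,e^tp^{-\ell}.$$
It suffices to choose $T$ and $f$ so that $\Lambda\le(1-c)\ell\log p$ with probability tending to one. Put
$$b^2=B^2/p,\qquad V=b^2\mathbf X\mathbf X^{\mathrm T}+\sigma^2\mathbf I,\qquad\bar h=E(h\mid\mathbf x_T),\qquad e=h-\bar h.$$
Then $e$ is orthogonal to affine functions and $Ee^2=\Delta(T)$. In Cases 1 and 2, $f_J$ is the $N(h,V)$ density.

*Case 1.* Let $T$ attain $\gamma$, and let $f$ be the $N(\bar h,V)$ density. Given $\mathbf X$ and $J$, we have $\Lambda\sim N(\kappa/2,\kappa)$ with $\kappa=e^{\mathrm T}V^{-1}e$. By Lemma 1,
$$\kappa\le b^{-2}e^{\mathrm T}W_{\mathcal N^*}e=n_e(B)\{\gamma\ell+o_P(1)\}.$$
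This gives the required bound.

*Case 2.* More observations can only help, so we may assume $n>p$ and $m\sim c'\log p$ with $0<c'<C^*$. Let $T$ attain $C^*$, put $\Pi=P_\varnothing$, and let $f$ be the $N(\bar h,V+\Delta(T)\Pi)$ density. Splitting $\mathbb R^n$ into the ranges of $\Pi$ and $\mathbf X$ gives
$$\Lambda=\frac m2\log\Big\{1+\frac{\Delta(T)}{\sigma^2}\Big\}+\frac{\|\Pi(e+\epsilon)\|^2}{2\{\sigma^2+\Delta(T)\}}-\frac{\|\Pi\epsilon\|^2}{2\sigma^2}+\Lambda'.$$
Here $\Lambda'$ is conditionally $N(\kappa/2,\kappa)$, with $\kappa\le b^{-2}\|\mathbf X^+e\|^2$ and $\mathbf X^+$ the pseudoinverse. As in (12), each of the two middle fractions is $m/2+o_P(m)$. It remains to show that $\kappa=o_P(\log p)$.

Put $U=\mathcal N^*$. The vector $\mathbf X^+e$ has the two blocks
$$\mathbf c=(\mathbf X_U^{\mathrm T}P_U\mathbf X_U)^{-1}\mathbf X_U^{\mathrm T}P_Ue\qquad\text{and}\qquad\mathbf X_{-U}^+(e-\mathbf X_U\mathbf c).$$
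By (F1), $\mathbf c=o_P(1)$. Taking second moments of $\mathbf X_{-U}^+e$ and $\mathbf X_{-U}^+\mathbf X_U$ given $\mathbf X_{-U}$ yields $\|\mathbf X^+e\|^2=O_P(1+\|\mathbf X_{-U}^+\|_F^2)$.

By interlacing, the $(i+1)$th smallest singular value of $\mathbf X_{-U}$ is at least the smallest singular value left after deleting $i$ columns. By (F2), the latter exceeds $c(m+i)/\sqrt n$ for all $i$, with probability tending to one. Thus $\|\mathbf X_{-U}^+\|_F^2=O_P(p/m)$, and $\kappa=O_P\{p^2/(B^2m)\}=o_P(\log p)$.

*Case 3.* We may assume $n\sim c'\log p$ with $0<c'<C_0$. Subtract $\mathbf X\boldsymbol\beta$ from $\mathbf y$, and let $T$ attain $C_0$. Let $f$ be the product over observations of the density of $h+\epsilon$ given $\mathbf x_T$. The law of large numbers gives $\Lambda=n\{I_T+o_P(1)\}$, as required.

Finally, the maximum entropy property of the Gaussian law and Jensen's inequality give
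$$I_T\le\tfrac12E\log\{1+\operatorname{Var}(h\mid\mathbf x_T)/\sigma^2\}\le\tfrac12\log\{1+\Delta(T)/\sigma^2\}.$$
With positive probability, the conditional law of $h$ is bounded and nondegenerate. Its convolution with a Gaussian law is then not Gaussian, by Cramér's theorem. So the first inequality is strict for every $T\subsetneq\mathcal N^*$, and $C_0>C^*$. □

**Proof of Corollary 1** Under the prior, $\|\boldsymbol\beta\|/B\to1$ and $\|\boldsymbol\beta\|_\infty/B\to0$ in probability. Theorem 1 holds along every deterministic sequence with these properties, so it applies with $B$ in place of $\|\boldsymbol\beta\|$. Let $\bar n=(1/p+1/n_0)^{-1}$, so that $\bar n/\log p\to\infty$. For $n<p$,
$$\frac{\gamma\,n_e(B)}{2\log p}=\frac{1/n_0}{1/n-1/p}.\tag{13}$$

Fix $0<\varepsilon<1$. At $n=\lfloor(1-\varepsilon)\bar n\rfloor$, the ratio (13) is at most $1-\varepsilon$, and Case 1 of Theorem 3 applies. For the upper bound we pass to subsequences. If $(1+\varepsilon/2)\bar n\ge p$, Theorem 2 applies at $n=\lceil(1+\varepsilon)\bar n\rceil$. Otherwise take $n=\lceil(1+\varepsilon/4)\bar n\rceil$. Then $1-n/p$ is bounded away from zero and (13) is at least $1+\varepsilon/4$, so Theorem 1 applies. This proves (3).

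Next let $\sqrt{p/\log p}\ll B\ll p/\log p$, and take $p-n\sim tp^2/n_0$ for fixed $t>0$. Then $n\sim p$, $(p-n)/\log p\to\infty$ and $B(1-n/p)\to\infty$, while (13) tends to $1/t$. Theorem 1 applies for $t<1$, and Case 1 of Theorem 3 applies for $t>1$. The last assertion follows from Theorem 2 and Case 2 of Theorem 3. □
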